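\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cT{\mathcal{T}}
\def\cZ{\mathcal{Z}}
\def\fD{\mathfrak{D}}
\def\ain{a_{\mathrm{in}}}
\def\aout{a_{\mathrm{out}}}

\begin{document}

\title{Learning with Differential Privacy at a Fixed Budget:\\ The ERM Principle Characterizes the Algorithms and Their Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
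\maketitle

\begin{abstract}
Wang, Lei and Fienberg characterized the privately learnable problems in Vapnik's general learning setting as those for which \emph{some} private algorithm asymptotically minimizes the empirical risk (AERM). We prove that the characterization holds for every private algorithm individually, and that it holds with rates. For any bounded loss, any fixed $\epsilon$ and any $\delta(n)\to0$, an $(\epsilon,\delta(n))$-differentially private algorithm is universally consistent if and only if it is universally AERM. Its excess population risk and its excess empirical risk bound each other, up to a factor $O(e^\epsilon)$ and additive terms given by $\delta$ and the averaged non-private minimax rate.

Both statements follow from a new inequality: the generalization gap of a private algorithm is at most $O(e^\epsilon)$ times the amount by which its risk exceeds the expected minimal empirical risk on half the sample, plus $2\delta$. No convexity or uniform convergence is assumed. We show that the dependence on $\epsilon$ and $\delta$ is optimal up to absolute constants, give a high-confidence version, and determine exactly which privacy requirements make the characterization true.
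\end{abstract}

\section{Introduction}

A private learner is commonly built by fixing a privacy budget, say $\epsilon=1$, and making the empirical risk as small as that budget allows. Without privacy this recipe is unsound: there are learnable problems, even convex ones, on which an exact empirical risk minimizer fails \citep{SSSS10}. Privacy is known to limit overfitting. However, the standard guarantee bounds the generalization gap by $e^\epsilon-1+\delta$. This does not decrease with the sample size, and at $\epsilon=1$ it says nothing about a loss with values in $[0,1]$.

The main theorem of \citet[Theorem~7]{WLF} states that a problem is privately learnable if and only if it has a private AERM algorithm. Its authors point out two limitations. The theorem concerns problems and not algorithms, so it leaves room for a private consistent learner that is not AERM. It is also silent on rates, so a private algorithm that is good at ERM might learn slowly. This leads to the question we study: {\it Which private algorithms learn, and how fast?}

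\paragraph{Our Contributions} We answer this question for all bounded losses.

1. We show that a private algorithm is universally consistent if and only if that same algorithm is universally AERM (Theorem~\ref{thm:main}). The budget $\epsilon$ may be any constant, and the algorithm is not subsampled or otherwise modified. The two excess risks are linearly related. When the non-private minimax rate is regular, the learning rate of every private algorithm equals, up to constants, its ERM rate plus the non-private rate (Corollary~\ref{cor:rate}).

2. We prove the generalization inequality behind this result, in expectation (Theorem~\ref{thm:gen}) and with high probability (Theorem~\ref{thm:hp}). In the former, the dependence on both privacy parameters is optimal (Proposition~\ref{prop:sharp}).

3. For learning over a restricted class of distributions, \citet[Theorem~15]{WLF} need vanishing $\epsilon$ in one direction and distribution-free learnability in the other. We remove the first assumption and replace the second by a necessary and sufficient condition (Theorem~\ref{thm:D}).

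4. We identify all privacy requirements under which consistency and AERM coincide (Theorem~\ref{thm:profile}). They include R\'enyi, concentrated and Gaussian differential privacy at a fixed budget.

Our absolute constant is inherited from a theorem on Bernoulli processes. We do not compute it, and the results are not intended as numerical bounds.

\paragraph{Related work}
The closest work is \citet{WLF}, which builds on the stability characterization of \citet{SSSS10}. Their Corollary~9 turns an AERM rate $\xi(n)$ into a learning rate $\xi(n)+e^\epsilon-1$, and so gives consistency only when $\epsilon\to0$. Their Lemma~4 lowers $\epsilon$ by subsampling, but it applies to algorithms already known to be consistent. Thus their argument does not cover the sufficiency of AERM at a fixed $\epsilon$, even as a statement about existence. Our theorem supplies that case. For necessity, they construct a new algorithm that uses $\sqrt n$ of the data points. Resampling reductions from learning to ERM with smaller losses appear in \citet{BNSV15} and \citet{BFTT19}. These also replace the learner by a different algorithm.

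Transfer theorems from privacy to generalization were developed by \citet{DFHPRR15}, \citet{NS15}, \citet{BNSSSU16} and \citet{JLNRSS20}. They apply to every private algorithm, and accordingly have an error floor at fixed $\epsilon$. The floor can be lowered when the loss has small mean or variance \citep[see][]{FS17}, or when the data domain is finite \citep{RBS21}. We require only that the \emph{excess} risk be small. In convex optimization, optimal private population rates were obtained through the stability of particular algorithms \citep{BFTT19,GLL22}. For binary classification, private learnability and sample complexity have combinatorial characterizations \citep{BNS19,ABLMM22,DS26}. Those results describe hypothesis classes, whereas ours describe algorithms for an arbitrary bounded loss.

Our proof uses the Bernoulli theorem of \citet{BL14}. Several other devices are borrowed. Selecting the training set from a double sample by random bits is the construction of \citet{SZ20}, although our bits are strongly biased. The complexity term is an offset Rademacher average in the spirit of \citet{LRS15}. We handle its offset with the tensorization idea of \citet{Liu25}, which \citet{vH25} used for non-centered Gaussian processes. The high-confidence bound adapts the monitor argument of \citet{NS15} and \citet{BNSSSU16}.

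\section{Background}

\subsection{Consistency and asymptotic ERM}
A learning problem is a triple $(\cZ,\cH,\ell)$ with $\ell:\cH\times\cZ\to[0,1]$. For a distribution $\cD$ on $\cZ$ and a sample $Z=(z_1,\dots,z_n)$, write
\[
R(h)=\E_{z\sim\cD}\,\ell(h,z),\qquad \hat R(h,Z)=\frac1n\sum_{i=1}^n\ell(h,z_i).
\]
Their infima over $\cH$ are $R^*$ and $\hat R^*(Z)$, and need not be attained. We assume that $\ell$ is jointly measurable and that infima over $\cH$ of nonnegatively weighted sums of losses are measurable. An algorithm $\cA$ consists of one Markov kernel from $\cZ^n$ to $\cH$ for each $n$.

With $Z\sim\cD^n$ and $h\sim\cA(Z)$, define
\begin{align*}
\rho_n&=\E R(h), & \hat\rho_n&=\E\hat R(h,Z), & r_n&=\E\hat R^*(Z),\\
\xi_n&=\rho_n-R^*, & \hat\xi_n&=\hat\rho_n-r_n, & \omega_n&=R^*-r_n.
\end{align*}
Thus $\xi_n$ and $\hat\xi_n$ are the excess population and empirical risks of $\cA$. We call $\omega_n$ the \emph{optimism}. It depends on $\cD$ but not on the algorithm. We have $r_1\le r_2\le\dots\le R^*$ (Lemma~\ref{lem:weights}), so $\omega_n$ is nonnegative and nonincreasing. Throughout the paper,
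\[
m=\lceil n/2\rceil .
\]

\begin{definition}[Consistency and AERM]
Let $\fD$ be a nonempty class of distributions. An algorithm is $\fD$-consistent if $\sup_{\cD\in\fD}\xi_n\to0$, and $\fD$-AERM if $\sup_{\cD\in\fD}\hat\xi_n\to0$. When $\fD$ contains all distributions, we say universally consistent and universally AERM. An algorithm is always AERM if $\sup_{Z\in\cZ^n}\{\E_{h\sim\cA(Z)}\hat R(h,Z)-\hat R^*(Z)\}\to0$.
\end{definition}

As in \citet{SSSS10}, the rates are uniform over the class. Pointwise statements are obtained by taking $\fD$ to be a singleton.

Let $\nu(n)=\inf_\cA\sup_\cD\xi_n$ be the minimax excess risk over all algorithms, private or not. This sequence is nonincreasing. Put $\nu(0)=1$ and
\[
\bar\nu(n)=\frac1n\sum_{j=0}^{n-1}\nu(j).
\]
The problem is learnable if $\nu(n)\to0$, and then $\bar\nu(n)\to0$ as well.

\subsection{Differential privacy}
An algorithm is $(\epsilon,\delta)$-differentially private (DP) at sample size $n$ if
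\[
\P(\cA(Z)\in E)\le e^\epsilon\,\P(\cA(Z')\in E)+\delta
\]
for all measurable $E$ and all $Z,Z'\in\cZ^n$ that differ in one entry. We write $\epsilon$-DP when $\delta=0$. Integrating over level sets gives
\begin{equation}\label{eq:dp}
\E f(\cA(Z))\le e^\epsilon\,\E f(\cA(Z'))+\delta\qquad\text{for measurable } 0\le f\le1 .
\end{equation}

\begin{definition}[Tight privacy loss]
An algorithm has tight privacy loss if for every $\delta>0$ there is an $\epsilon<\infty$ such that it is $(\epsilon,\delta)$-DP at all sufficiently large sample sizes.
\end{definition}

An $(\epsilon,\delta(n))$-DP algorithm with fixed $\epsilon$ and $\delta(n)\to0$ has this property. So does an algorithm whose outputs on neighboring samples have Kullback--Leibler divergence at most a constant $b$. Indeed, the positive part of the log-likelihood ratio then has mean at most $b+1$, and Markov's inequality gives $(\epsilon,(b+1)/\epsilon)$-DP. This covers R\'enyi (of order at least one), concentrated and Gaussian differential privacy at a fixed budget.

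We also use the exponential mechanism \citep{MT07}, which picks one of $k$ candidates with probability proportional to $e^{aq_j}$. It is $2a\Delta$-DP if a change of one data point moves each score $q_j$ by at most $\Delta$. The selected index $J$ satisfies
\begin{equation}\label{eq:em}
\E q_J\ge\max_jq_j-\frac{\log k}{a},
\end{equation}
because $\log\sum_je^{aq_j}$ equals $a\,\E q_J$ plus the entropy of $J$.

\subsection{Bernoulli and Gaussian processes}
Let $\sigma$ be a vector of independent uniform signs and $g$ a standard Gaussian vector. For a nonempty finite $T\subset\R^N$, put
\[
\mathsf b(T)=\E\max_{t\in T}\langle\sigma,t\rangle,\qquad \mathsf g(T)=\E\max_{t\in T}\langle g,t\rangle .
\]

\begin{theorem}[{\citealp[Theorem~1.1]{BL14}}]\label{thm:BL}
There is an absolute constant $\kappa$ with the following property. For every $N$ and every nonempty finite $T\subset\R^N$, each $t\in T$ can be written as $u(t)+v(t)$ so that
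\[
\max_{t\in T}\|u(t)\|_1\le\kappa\,\mathsf b(T)\qquad\text{and}\qquad \mathsf g(v(T))\le\kappa\,\mathsf b(T).
\]
\end{theorem}

We will also need the Sudakov--Fernique inequality, in the form $\mathsf g(\pi(T))\le\mathsf g(T)$ for every map $\pi$ that is $1$-Lipschitz in the Euclidean norm.

\section{Characterization of private learning algorithms}

From now on, $C\ge1$ is an absolute constant, specified in Appendix~\ref{app:gen}, and
\[
K=Ce^\epsilon .
\]

\begin{theorem}\label{thm:main}
Let $(\cZ,\cH,\ell)$ be any learning problem.

(a) For every algorithm $\cA$ with tight privacy loss, the following are equivalent.
\begin{enumerate}
\item $\cA$ is universally consistent.
\item $\cA$ is universally AERM.
\end{enumerate}

(b) If $\cA$ is $(\epsilon,\delta)$-DP at sample size $n$, then for every distribution $\cD$,
\[
\xi_n\le(K+1)(\hat\xi_n+\omega_m)+2\delta,\qquad
\hat\xi_n\le(K+1)(\xi_n+\omega_m)+2\delta,
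\]
and $\omega_m\le8\bar\nu(n)$.
\end{theorem}

Part (a) does not assume that the problem is learnable. It implies the equivalence of the first two conditions in Theorem~7 of \citet{WLF}, with the same algorithm witnessing both. It also shows that the case they left open, a private universally consistent learner that is not universally AERM, never occurs.

Their third condition is the existence of a private always AERM algorithm. It follows from private learnability by their Lemma~10, and it trivially implies the second condition. That condition cannot be imposed on the given algorithm, as Example~\ref{ex:always} shows.

We state the main inequality in Section~\ref{sec:gen} and deduce Theorem~\ref{thm:main} from it in Sections~\ref{sec:suff} and~\ref{sec:nec}.

\subsection{Privacy implies relative generalization}\label{sec:gen}
The usual replace-one argument applied to \eqref{eq:dp} gives
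\[
|\rho_n-\hat\rho_n|\le(e^\epsilon-1)\min\{\rho_n,\hat\rho_n\}+\delta .
\]
At fixed $\epsilon$, this tends to zero only when the risk itself does. We show that the baseline $r_m$ can be subtracted.

\begin{theorem}[Privacy $\Rightarrow$ Relative generalization]\label{thm:gen}
If $\cA$ is $(\epsilon,\delta)$-DP at sample size $n$, then for every $\cD$,
\begin{equation}\label{eq:gen}
|\rho_n-\hat\rho_n|\le K\bigl(\min\{\rho_n,\hat\rho_n\}-r_m\bigr)+2\delta .
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:sel} and~\ref{app:gen}. Its idea is as follows. Take a reference sample, replace each point by a fresh one with a small probability $\gamma$, and train on the result. The losses of the output on the reference sample correlate with the pattern of replacements, at a level of about $\gamma$ times the generalization gap.

On the other hand, a nearly optimal hypothesis cannot correlate much with random signs. If it did, a randomly reweighted sample would have minimal risk below $r_m$. Theorem~\ref{thm:BL} then splits the loss vector into a part of small $\ell_1$ norm and a part of small Gaussian width. Privacy controls the first part, and the sparsity of the replacements controls the second. The replacements do make the output less optimal on the reference sample, by $\gamma$ times the gap. For $\gamma$ a small multiple of $e^{-\epsilon}$, this term comes back with coefficient $1/4$ and can be absorbed.

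\subsection{Sufficiency: AERM implies consistency}\label{sec:suff}
We have $\rho_n-r_m=\xi_n+\omega_m$ and $\hat\rho_n-r_m=\hat\xi_n+\omega_m-\omega_n$. Inequality \eqref{eq:gen} gives $\rho_n-r_m\le(K+1)(\hat\rho_n-r_m)+2\delta$, which rearranges to
\begin{equation}\label{eq:suff}
\xi_n+(K+1)\,\omega_n\le(K+1)\,\hat\xi_n+K\omega_m+2\delta .
\end{equation}
This proves the first bound in Theorem~\ref{thm:main}(b). The optimism has a larger coefficient on the left than on the right, and this forces it to vanish.

\begin{lemma}[Privacy + AERM $\Rightarrow$ Consistency]\label{lem:suff}
If $\cA$ has tight privacy loss and is $\fD$-AERM, then $\sup_{\cD\in\fD}\omega_n\to0$ and $\cA$ is $\fD$-consistent.
\end{lemma}
\begin{proof}
The sequence $\sup_\fD\omega_n$ is nonincreasing, with some limit $\omega\in[0,1]$. Fix $\delta>0$ and choose $\epsilon$ so that $\cA$ is $(\epsilon,\delta)$-DP for large $n$. In \eqref{eq:suff}, drop $\xi_n\ge0$, take suprema over $\fD$, and let $n\to\infty$. We get $(K+1)\omega\le K\omega+2\delta$, that is, $\omega\le2\delta$. Since $\delta$ was arbitrary, $\omega=0$. Now \eqref{eq:suff} gives $\limsup_n\sup_\fD\xi_n\le2\delta$ for every $\delta>0$.
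\end{proof}

Taking $\fD$ to be the class of all distributions proves $2\Rightarrow1$ in Theorem~\ref{thm:main}(a).

\subsection{Necessity: Consistency implies AERM}\label{sec:nec}
In the other direction, \eqref{eq:gen} and $r_n\ge r_m$ give
\begin{equation}\label{eq:nec}
\hat\xi_n\le\hat\rho_n-r_m\le(K+1)(\xi_n+\omega_m)+2\delta ,
\end{equation}
which is the second bound in Theorem~\ref{thm:main}(b). It remains to control the optimism.

\begin{lemma}[Learnability $\Rightarrow$ Vanishing optimism]\label{lem:opt}
For every $\cD$ and $n$, we have $\omega_n\le4\bar\nu(n)$. Consequently $\omega_m\le8\bar\nu(n)$.
\end{lemma}

The qualitative statement and the resampling idea are due to \citet{SSSS10}. The version used in the proof of \citet[Lemma~14]{WLF} has order $\nu(n^{1/4})+n^{-1/2}$. In Appendix~\ref{app:opt} we avoid this polynomial loss by a recursion over sample sizes.

Suppose now that $\cA$ is universally consistent and has tight privacy loss. Then $\bar\nu(n)\to0$, so \eqref{eq:nec} and Lemma~\ref{lem:opt} give $\limsup_n\sup_\cD\hat\xi_n\le2\delta$ for every $\delta>0$. This proves $1\Rightarrow2$ and completes the proof of Theorem~\ref{thm:main}.

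\subsection{Private $\fD$-learning}
\citet[Example~17]{WLF} give a privately $\fD$-learnable problem with no private $\fD$-AERM algorithm, so some condition is needed for restricted classes. In their example $\omega_n=1$ for all $n$. Non-vanishing optimism turns out to be the only obstruction.

\begin{theorem}[Characterization of private $\fD$-learning]\label{thm:D}
An algorithm with tight privacy loss is $\fD$-AERM if and only if it is $\fD$-consistent and $\sup_{\cD\in\fD}\omega_n\to0$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:suff} is the ``only if'' part. Conversely, the two conditions and \eqref{eq:nec} give $\limsup_n\sup_\fD\hat\xi_n\le2\delta$ for every $\delta>0$.
\end{proof}

\subsection{Tight vs.\ non-tight privacy loss}
By a \emph{privacy requirement} we mean a sequence of nonincreasing functions $\delta_n:[0,\infty)\to[0,1]$. An algorithm meets it if it is $(\epsilon,\delta_n(\epsilon))$-DP at sample size $n$, for all $n$ and $\epsilon$. The next theorem shows that the privacy assumption in Theorem~\ref{thm:main}(a) is the weakest possible one of this form, for each implication separately.

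\begin{theorem}\label{thm:profile}
For a privacy requirement $(\delta_n)$, the following are equivalent.
\begin{enumerate}
\item $\lim_{\epsilon\to\infty}\limsup_{n\to\infty}\delta_n(\epsilon)=0$.
\item In every problem, every universally AERM algorithm meeting the requirement is universally consistent.
\item In every problem, every universally consistent algorithm meeting the requirement is universally AERM.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. We close this section by showing that ``universally'' cannot be replaced by ``always'' in Theorem~\ref{thm:main}(a).

\begin{example}\label{ex:always}
Let $\cZ=\cH=\{0,1\}$ and $\ell(h,z)=h$. Let $d(Z)$ be the Hamming distance from $Z$ to $Z^*=(0,1,0,1,\dots)$. The algorithm that outputs $1$ with probability $e^{-d(Z)}/2$ is $1$-DP and universally consistent, but not always AERM.
\end{example}
\begin{proof}
Changing one entry alters the two output probabilities by factors of at most $e$ and $2$. Under the Bernoulli$(q)$ distribution, each of the $\lfloor n/2\rfloor$ consecutive pairs contributes to $\E e^{-d(Z)}$ a factor $(1-q+q/e)(q+(1-q)/e)\le(1+1/e)^2/4<1/2$. Hence $\xi_n\le2^{-\lfloor n/2\rfloor}$. The excess empirical risk on $Z^*$ is $1/2$.
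\end{proof}

\section{Learning rates for private ERM}

\subsection{The rate of an arbitrary private algorithm}
Call the non-private rate \emph{regular} if $\bar\nu(n)=O(\nu(n))$. This holds, for instance, when $\nu(n)\asymp n^{-a}(\log n)^b$ with $0<a<1$.

\begin{corollary}\label{cor:rate}
Suppose that the non-private rate is regular, $\epsilon$ is fixed, and $\delta(n)=O(1/n)$. Then every $(\epsilon,\delta(n))$-DP algorithm satisfies
\[
\sup_\cD\xi_n\;\asymp\;\sup_\cD\hat\xi_n+\nu(n),
\]
with constants that do not depend on the algorithm. In particular, an algorithm that minimizes $\sup_\cD\hat\xi_n$ up to a constant factor among $(\epsilon,\delta(n))$-DP algorithms also minimizes $\sup_\cD\xi_n$ among them up to a constant factor.
\end{corollary}
\begin{proof}
Since $\bar\nu(n)\ge1/n$, both $\delta(n)$ and $\sup_\cD\omega_m$ are $O(\nu(n))$. Apply Theorem~\ref{thm:main}(b) and the bound $\nu(n)\le\sup_\cD\xi_n$.
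\end{proof}

\begin{example}[Convex Lipschitz losses]
Let $\cH$ be a closed convex subset of the unit ball of $\R^d$, and let each $\ell(\cdot,z)$ be convex and $1$-Lipschitz. Stochastic gradient descent gives $\nu(n)=O(n^{-1/2})$ independently of $d$ \citep[see][]{SSSS10}. By Theorem~\ref{thm:main}(b), every $(1,\delta)$-DP algorithm satisfies
\[
\xi_n=O\bigl(\hat\xi_n+n^{-1/2}+\delta\bigr).
\]
So for $\delta\le1/n$, any such algorithm with excess empirical risk $O(\sqrt{d\log(1/\delta)}/n)$ attains the population rate $O(n^{-1/2}+\sqrt{d\log(1/\delta)}/n)$ of \citet{BFTT19}. No stability analysis of the algorithm is needed. For comparison, tuning $\epsilon$ in the bound $\hat\xi_n+e^\epsilon-1+\delta$, with $\hat\xi_n$ of order $\sqrt d/(\epsilon n)$, gives only $d^{1/4}/\sqrt n$ up to logarithms.
\end{example}

\subsection{Optimality of the inequality}
\begin{proposition}\label{prop:sharp}
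Theorem~\ref{thm:gen} is sharp in three respects.
\begin{enumerate}
\item For every $\epsilon>0$, any factor that can replace $K$ in \eqref{eq:gen} for all problems, all $n$ and all $\epsilon$-DP algorithms is at least $\max\{2,\,e^{\epsilon-1}/8-1\}$. Thus the best factor is $\Theta(e^\epsilon)$ on the whole range $\epsilon>0$.
\item For $0<\delta\le1/2$ and $n\ge2$, the term $2\delta$ cannot be reduced below $\delta/8$, whatever the factor.
\item For every $\epsilon>0$, the inequality becomes false if $r_m$ is replaced by $r_n$, whatever the factor.
\end{enumerate}
\end{proposition}

The examples are given in Appendix~\ref{app:sharp}.

\subsection{High confidence private learning}
\citet{WLF} reach high confidence by boosting, which changes the algorithm. Our inequality holds with high probability for a single run of the original one.

\begin{theorem}[High-confidence relative generalization]\label{thm:hp}
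Let $\cA$ be $(\epsilon,\delta)$-DP at sample size $n$, and let $0<\beta<1$. With probability at least $1-\beta$ over $Z\sim\cD^n$ and $h\sim\cA(Z)$,
\[
|R(h)-\hat R(h,Z)|\le K\left(\min\{R(h),\hat R(h,Z)\}-r_m+10\sqrt{\frac{\log(5/\beta)}{n}}\right)+\frac{16\delta}{\beta}.
\]
Consequently, with probability at least $1-2\beta$,
\[
R(h)-R^*\le(K+1)\left(\hat R(h,Z)-\hat R^*(Z)+8\bar\nu(n)+11\sqrt{\frac{\log(5/\beta)}{n}}\right)+\frac{16\delta}{\beta}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:hp}.

\section{Conclusion and future work}
Under differential privacy at any fixed budget, the universally consistent algorithms are exactly the universal asymptotic empirical risk minimizers. Their empirical and population rates agree up to the averaged non-private rate, and no weaker privacy requirement than tight privacy loss suffices for the equivalence.

It would be useful to have a proof of Theorem~\ref{thm:gen} with a small explicit constant. We also do not know whether $\bar\nu(n)$ can always be replaced in Theorem~\ref{thm:main}(b) by a multiple of $\nu(\lfloor cn\rfloor)+1/n$ for a constant $c>0$. This would save a logarithmic factor when $\nu(n)\asymp1/n$.

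\appendix
\section{Proofs of technical results}

\subsection{Private outputs and sparse random bits}\label{app:sel}
For $0<\gamma<1/2$, define $\tau(\gamma)>0$ by $\P(g_1>\tau(\gamma))=\gamma$. It increases to infinity as $\gamma$ decreases to $0$. Fix an absolute constant $\gamma_0\in(0,1/4]$ such that
\begin{equation}\label{eq:gamma0}
\kappa\left(\gamma_0+\frac1{\tau(\gamma_0)}\right)\le\frac1{12}.
\end{equation}
In this subsection and the next, $\gamma=\gamma_0e^{-\epsilon}$. The vector $M\in\{0,1\}^N$ has independent Bernoulli$(\gamma)$ coordinates, and $\bar M=(M_i-\gamma)_{i\le N}$. Privacy with respect to $M$ refers to changing one bit.

\begin{lemma}\label{lem:sel}
Let $T\subset[0,1]^N$ be finite, and let $L\in T$ be the output of an $(\epsilon,\delta)$-DP algorithm on input $M$. Then
\[
|\E\langle\bar M,L\rangle|\le\frac{\mathsf b(T)}{12}+N\gamma\delta .
\]
\end{lemma}
\begin{proof}
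Take the decomposition $t=u(t)+v(t)$ from Theorem~\ref{thm:BL}. Replace $v(t)$ by its coordinatewise projection onto $[0,1]^N$, and redefine $u(t)=t-v(t)$. Since $t\in[0,1]^N$, no $|u_i(t)|$ increases. By the Sudakov--Fernique inequality, $\mathsf g(v(T))$ does not increase. So both bounds of Theorem~\ref{thm:BL} still hold, and now $|u_i(t)|\le1$.

\emph{The $\ell_1$ part.} Fix $i$ and write $U=u_i(L)$. Let $\E_0$ and $\E_1$ denote expectation given $M_i=0$ and $M_i=1$. The other bits are independent of $M_i$, so \eqref{eq:dp} gives $\E_1U^+\le e^\epsilon\E_0U^++\delta$. Hence
\[
\E_1U-\E_0U\le\E_1U^++\E_0U^-\le e^\epsilon\,\E_0|U|+\delta .
\]
The same bound holds for $-U$. Since $(1-\gamma)\E_0|U|\le\E|U|$,
\[
|\E\bar M_iU|=\gamma(1-\gamma)\,|\E_1U-\E_0U|\le\gamma e^\epsilon\,\E|U|+\gamma\delta .
\]
Summing over $i$ yields
\begin{equation}\label{eq:l1}
|\E\langle\bar M,u(L)\rangle|\le\gamma_0\kappa\,\mathsf b(T)+N\gamma\delta .
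\end{equation}

\emph{The Gaussian part.} Realize the bits as $M_i=\mathbf 1\{g_i>\tau(\gamma)\}$, and run the algorithm on $M$ with randomness independent of $g$. The variable $\E[g_i\mid M]$ is a mean-zero function of $M_i$. It therefore equals $\lambda\bar M_i$, where
\[
\lambda=\frac{\E[g_1\mid g_1>\tau(\gamma)]}{1-\gamma}\ge\tau(\gamma)\ge\tau(\gamma_0).
\]
As $g$ and $L$ are conditionally independent given $M$, we have $\lambda\,\E\langle\bar M,v(L)\rangle=\E\langle g,v(L)\rangle$. By the symmetry of $g$, the last quantity is at most $\mathsf g(v(T))$ in absolute value. Thus
\begin{equation}\label{eq:gauss}
|\E\langle\bar M,v(L)\rangle|\le\frac{\kappa\,\mathsf b(T)}{\tau(\gamma_0)} .
\end{equation}
Add \eqref{eq:l1} and \eqref{eq:gauss}, and use \eqref{eq:gamma0}.
\end{proof}

Our algorithms are nearly optimal only on average. We therefore need a version of the lemma in which each vector carries a penalty.

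\begin{lemma}\label{lem:offset}
Let $\cT\subset[0,1]^N\times\R$ be bounded, and let $(L,P)\in\cT$ be the output of an $(\epsilon,\delta)$-DP algorithm on input $M$. Then
\[
|\E\langle\bar M,L\rangle|\le\frac1{12}\Bigl(\E P+\E\sup_{(t,p)\in\cT}\{\langle\sigma,t\rangle-p\}\Bigr)+N\gamma\delta .
\]
\end{lemma}
\begin{proof}
Write $S$ for the expected supremum. Suppose first that $\cT$ is finite, and fix $s>0$. For $k\ge1$, define a subset of $[0,1]^{kN}$ by
\[
T_k=\Bigl\{(t^1,\dots,t^k):\ \text{there are } p^1,\dots,p^k \text{ with } (t^j,p^j)\in\cT \text{ and } \sum_jp^j\le k(\E P+s)\Bigr\}.
\]
It is nonempty, because some point of $\cT$ has $p\le\E P$. Adding and subtracting $\sum_jp^j$ shows that
\[
\mathsf b(T_k)\le k(\E P+s+S).
\]
Take $k$ independent copies $(M^j,L^j,P^j)$ of $(M,L,P)$. By the law of large numbers, the probability $\eta_k$ that $(L^1,\dots,L^k)\notin T_k$ tends to zero. Let $\tilde L$ equal $(L^1,\dots,L^k)$ when that vector lies in $T_k$, and a fixed element of $T_k$ otherwise.

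Each input bit affects only one copy, so $\tilde L$ is an $(\epsilon,\delta)$-DP function of the $kN$ bits. Replacing $(L^1,\dots,L^k)$ by $\tilde L$ changes its expected inner product with $(\bar M^1,\dots,\bar M^k)$ by at most $kN\eta_k$. Lemma~\ref{lem:sel}, applied in dimension $kN$, gives
\[
k\,|\E\langle\bar M,L\rangle|\le\frac{k(\E P+s+S)}{12}+kN\gamma\delta+kN\eta_k .
\]
Divide by $k$, let $k\to\infty$, and then let $s\to0$.

For a general bounded $\cT$, choose a finite subset of $\cT$ that is an $s$-net in the maximum norm. Replace $(L,P)$ by the first net point within distance $s$. This preserves privacy, changes the left side by at most $Ns$, and changes $\E P$ by at most $s$. The expected supremum over the net is at most $S$. Apply the finite case and let $s\to0$.
\end{proof}

\subsection{Privacy implies relative generalization}\label{app:gen}
We prove a form of the inequality that serves for both Theorem~\ref{thm:gen} and Theorem~\ref{thm:hp}.

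\begin{proposition}\label{prop:general}
Let $\cB$ be an $(\epsilon,\delta)$-DP algorithm from $\cZ^N$ to a measurable space $\cO$. Let $f_1,\dots,f_N:\cO\times\cZ\to[0,1]$ and $c:\cO\to\R$ be bounded and measurable. Let $Z,X\sim\cD^N$ be independent, let $o\sim\cB(Z)$, and let $w_1,\dots,w_N$ be uniform on $\{2/3,4/3\}$, independently of each other and of everything else. Put
\begin{align*}
\ain&=\E\Bigl[\sum_if_i(o,z_i)-c(o)\Bigr],\qquad
\aout=\E\Bigl[\sum_if_i(o,x_i)-c(o)\Bigr],\\
a_*&=\E\inf_{o'\in\cO}\Bigl[\sum_iw_if_i(o',x_i)-c(o')\Bigr],
\end{align*}
where the infimum is assumed measurable. Then
\[
|\aout-\ain|\le\frac{e^\epsilon}{2\gamma_0}\bigl(\min\{\ain,\aout\}-a_*\bigr)+2N\delta .
\]
\end{proposition}
\begin{proof}
Write $G=\aout-\ain$. Draw $X,Y\sim\cD^N$ and $M$ independently. Run $\cB$ on the sample whose $i$th entry is $x_i$ if $M_i=0$ and $y_i$ if $M_i=1$, and call the output $\tilde o$. Set
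\[
L_i=f_i(\tilde o,x_i),\qquad P=3\Bigl(\sum_iL_i-c(\tilde o)\Bigr).
\]
Given $M$, the input of $\cB$ has law $\cD^N$. The point $x_i$ is its $i$th entry when $M_i=0$, and is independent of it when $M_i=1$. Therefore
\[
\E[L_i\mid M]=(1-M_i)\,\E f_i(o,z_i)+M_i\,\E f_i(o,x_i),\qquad \E c(\tilde o)=\E c(o).
\]
It follows that
\begin{equation}\label{eq:moments}
\E\langle\bar M,L\rangle=\gamma(1-\gamma)G,\qquad \E P=3(\ain+\gamma G).
\end{equation}

Now fix $X$ and $Y$. One bit of $M$ controls one input entry, so $(L,P)$ is an $(\epsilon,\delta)$-DP function of $M$. It lies in the bounded set
\[
\cT=\Bigl\{\Bigl((f_i(o',x_i))_{i\le N},\ 3\sum_if_i(o',x_i)-3c(o')\Bigr):o'\in\cO\Bigr\}.
\]
With $w_i=1-\sigma_i/3$, we have
\[
\sup_{(t,p)\in\cT}\{\langle\sigma,t\rangle-p\}=-3\inf_{o'\in\cO}\Bigl[\sum_iw_if_i(o',x_i)-c(o')\Bigr].
\]
Apply Lemma~\ref{lem:offset}, average over $X$ and $Y$, and substitute \eqref{eq:moments}. This gives
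\[
\gamma(1-\gamma)|G|\le\frac14\bigl(\ain-a_*+\gamma|G|\bigr)+N\gamma\delta .
\]
Since $1-\gamma-\frac14\ge\frac12$, we obtain $|G|\le(\ain-a_*)/(2\gamma)+2N\delta$.

For the bound in terms of $\aout$, let the $i$th input entry be $x_i$ if $M_i=1$ and $y_i$ if $M_i=0$. Define $L$ and $P$ by the same formulas. In place of \eqref{eq:moments} we get
\[
\E\langle\bar M,L\rangle=-\gamma(1-\gamma)G,\qquad \E P=3(\aout-\gamma G).
\]
The set $\cT$ is unchanged, and the same steps give $|G|\le(\aout-a_*)/(2\gamma)+2N\delta$. Finally, $1/(2\gamma)=e^\epsilon/(2\gamma_0)$.
\end{proof}

The next lemma compares a reweighted sample with a smaller unweighted one.

\begin{lemma}\label{lem:weights}
Let $1\le k\le n$, and let $w\in(0,\infty)^n$ be a fixed vector with $k\max_iw_i\le\sum_iw_i$. For $X\sim\cD^n$,
\[
\E\inf_h\sum_iw_i\ell(h,x_i)\ge r_k\sum_iw_i .
\]
In particular, $r_k\le r_n\le R^*$. If instead $w$ is uniform on $\{2/3,4/3\}^n$ and independent of $X$, then
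\begin{equation}\label{eq:weights}
\E\inf_h\sum_iw_i\ell(h,x_i)\ge n\,r_m .
\end{equation}
\end{lemma}
\begin{proof}
The vector $kw/\sum_iw_i$ lies in the polytope $\{p\in[0,1]^n:\sum_ip_i=k\}$, whose vertices are the indicators of $k$-element sets. The function $p\mapsto\E\inf_h\sum_ip_i\ell(h,x_i)$ is concave and positively homogeneous, and it equals $kr_k$ at each vertex. This proves the first claim. Constant weights give $r_k\le r_n$. Also $r_n\le\inf_h\E\hat R(h,X)=R^*$.

Every $w\in\{2/3,4/3\}^n$ satisfies the hypothesis with $k=m$. This is clear if all entries are $2/3$. Otherwise, $\sum_iw_i\ge\frac23(n+1)\ge\frac43m$. Averaging over $w$ gives \eqref{eq:weights}.
\end{proof}

We now fix the absolute constant:
\[
C=\frac{e}{2\gamma_0},\qquad\text{so that}\qquad K=\frac{e^{\epsilon+1}}{2\gamma_0}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Apply Proposition~\ref{prop:general} with $\cB=\cA$, $N=n$, $f_i=\ell$ and $c=0$. Then $\ain=n\hat\rho_n$ and $\aout=n\rho_n$, and $a_*\ge nr_m$ by \eqref{eq:weights}. Dividing by $n$ gives \eqref{eq:gen} with the factor $K/e$. Since $\min\{\rho_n,\hat\rho_n\}\ge r_n\ge r_m$, the factor may be increased to $K$.
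\end{proof}

\subsection{Learnability implies vanishing optimism}\label{app:opt}
\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Fix $\cD$ and put $W_j=\max_{1\le i\le j}i\,\omega_i$. Let $\cB$ be any algorithm on $j\ge1$ points whose expected excess risk is at most $\eta$ for every distribution. For $k\ge1$, draw $Z\sim\cD^k$. Independently, draw $j$ indices from $\{1,\dots,k\}$ uniformly with replacement. Let $h$ be the output of $\cB$ on the corresponding entries of $Z$.

Given $Z$, the input of $\cB$ is an i.i.d.\ sample from the empirical distribution of $Z$. Hence
\[
\E\sum_{i=1}^k\ell(h,z_i)\le kr_k+k\eta .
\]
Now condition on the drawn indices, and let $I$ be the set they form, so that $1\le|I|\le j$. The terms with $i\in I$ have total expectation at least $|I|\,r_{|I|}\ge|I|R^*-W_j$. Each $z_i$ with $i\notin I$ is independent of $h$, so its term has expectation at least $R^*$. Hence
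\[
\E\sum_{i=1}^k\ell(h,z_i)\ge kR^*-W_j .
\]
Comparing the two bounds and optimizing over $\cB$ gives $k\omega_k\le W_j+k\nu(j)$. Maximizing over $k\le2j$ gives
\[
W_{2j}\le W_j+2j\,\nu(j).
\]

We have $W_1\le1$, which settles $n=1$. For $n\ge2$, choose $s\ge1$ with $2^{s-1}<n\le2^s$. Since $\nu$ is nonincreasing, $2^{t+1}\nu(2^t)\le4\sum_{2^{t-1}<j\le2^t}\nu(j)$ for every integer $t\ge0$. Therefore
\[
n\omega_n\le W_{2^s}\le1+\sum_{t=0}^{s-1}2^{t+1}\nu(2^t)\le1+4\sum_{j=1}^{n-1}\nu(j)\le4n\bar\nu(n).
\]
The last claim follows from $\bar\nu(m)\le(n/m)\,\bar\nu(n)\le2\bar\nu(n)$.
\end{proof}

\subsection{High confidence private learning}\label{app:hp}
We use the bounded differences inequality in the following form. If $U$ is a function of $n$ independent variables, and changing any one of them moves $U$ by at most $b$, then $\E e^{a(U-\E U)}\le e^{a^2nb^2/8}$ for all real $a$.

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
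Put $\Lambda=\log(5/\beta)$. Both claims are trivial when $\Lambda>n$, so assume $\Lambda\le n$. Let $k=\lceil3/\beta\rceil$. Then $k\le4/\beta$ and $\log(k+1)\le\Lambda$.

Fix a sign $s\in\{-1,1\}$, and let $V(h,Z)$ be one of the two functions $R(h)$ and $\hat R(h,Z)$. We define an algorithm $\cB$ on $N=kn$ points, split into blocks $Z^1,\dots,Z^k$ of size $n$. It is used only in the analysis and may depend on $\cD$. It draws $h_j\sim\cA(Z^j)$ independently and computes the scores
\[
q_0=0,\qquad q_j=s\bigl(R(h_j)-\hat R(h_j,Z^j)\bigr)-K\bigl(V(h_j,Z^j)-r_m\bigr)\quad(1\le j\le k).
\]
It then picks $J\in\{0,\dots,k\}$ with probability proportional to $\exp(nq_j/(4K))$. It outputs $(J,h_J)$ if $J\ge1$, and a symbol $\bot$ otherwise.

The first stage is $(\epsilon,\delta)$-DP, because each point belongs to one block. With the $h_j$ fixed, changing a point moves each score by at most $(1+K)/n\le2K/n$, so the second stage is $1$-DP. By composition, $\cB$ is $(\epsilon+1,\delta)$-DP.

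For an output $(j,h)$, let $c(j,h)=nr_m$. Let $f_i((j,h),z)$ be $\ell(h,z)$ if position $i$ is in block $j$, and $0$ otherwise. At $\bot$, let $c$ and all $f_i$ be zero. In the notation of Proposition~\ref{prop:general},
\[
\ain=n\,\E\bigl[\mathbf 1\{J\ge1\}(\hat R(h_J,Z^J)-r_m)\bigr],\qquad
\aout=n\,\E\bigl[\mathbf 1\{J\ge1\}(R(h_J)-r_m)\bigr].
\]
Thus $n\,\E q_J=s(\aout-\ain)-Ka_V$, where $a_V$ is $\aout$ or $\ain$ according to the choice of $V$. At privacy level $\epsilon+1$, the factor in Proposition~\ref{prop:general} is exactly $K$. Hence
\begin{equation}\label{eq:monitor}
n\,\E q_J\le-Ka_*+2kn\delta .
\end{equation}

Here $-a_*=\E\max\{0,U_1,\dots,U_k\}$, where
\[
U_j=nr_m-\inf_h\sum_{i\text{ in block }j}w_i\ell(h,x_i).
\]
By \eqref{eq:weights}, $\E U_j\le0$. Changing one pair $(w_i,x_i)$ moves $U_j$ by at most $4/3$, so $\E e^{aU_j}\le e^{2a^2n/9}$ for $a>0$. By Jensen's inequality,
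\[
-a_*\le\inf_{a>0}\left(\frac{\log(k+1)}{a}+\frac{2an}{9}\right)\le\sqrt{n\Lambda}.
\]
Combining this with \eqref{eq:monitor} and \eqref{eq:em}, we get
\[
\E\max_{0\le j\le k}q_j\le K\sqrt{\frac\Lambda n}+\frac{4K\Lambda}{n}+2k\delta\le5K\sqrt{\frac\Lambda n}+\frac{8\delta}{\beta}=:Q .
\]
The maximum is nonnegative, so it exceeds $2Q$ with probability at most $1/2$. The scores $q_1,\dots,q_k$ are i.i.d. Therefore $p=\P(q_1>2Q)$ satisfies $(1-p)^k\ge1/2$, and so $p\le(\log2)/k\le\beta/4$. A union bound over the four choices of $(s,V)$ proves the first claim.

For the second, the bounded differences inequality and $r_n\le R^*$ show that $\hat R^*(Z)\le R^*+\sqrt{\Lambda/n}$ with probability at least $1-\beta$. On that event,
\[
\hat R(h,Z)-r_m\le\hat R(h,Z)-\hat R^*(Z)+\omega_m+\sqrt{\Lambda/n}.
\]
On the event of the first claim,
\[
R(h)-R^*\le R(h)-r_m\le(K+1)\bigl(\hat R(h,Z)-r_m\bigr)+10K\sqrt{\Lambda/n}+16\delta/\beta .
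\]
Combine these two bounds and use $\omega_m\le8\bar\nu(n)$.
\end{proof}

\subsection{Proofs of optimality}\label{app:sharp}
Let $\cZ=\mathbb N$, let $\cH$ consist of the finite subsets of $\mathbb N$, and let $\ell(h,z)=\mathbf 1\{z\in h\}$. The empty set has zero loss, so $R^*=\hat R^*(Z)=r_n=0$.

We define two algorithms based on randomized response. Their parameters are $n\ge2$, $\theta\in(0,1/2]$ and $p\in[0,1/2]$. Let $D(Z)$ be the length of $Z$ minus the number of distinct values in it. Both algorithms output $\emptyset$ with probability $1-\theta e^{-D(Z)}$. Otherwise they output a random subset of $\{1,\dots,n^2\}$, deciding on its elements independently:
\begin{itemize}
\item $\cA^+$ includes a point with probability $p$ if it occurs in $Z$, and with probability $1/2$ if not;
\item $\cA^-$ includes a point with probability $1/2$ if it occurs in $Z$, and with probability $p$ if not.
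\end{itemize}
Let $\cD_n$ be the uniform distribution on $\{1,\dots,n^2\}$.

\begin{lemma}\label{lem:rr}
Both algorithms are $(0,\theta)$-DP, and both are $\log(e/p)$-DP when $p>0$. Moreover:
\begin{enumerate}
\item $\cA^+$ has $\hat\rho_n\le\theta p$ for every distribution, and $\rho_n\ge\theta/8$ under $\cD_n$.
\item $\cA^-$ has $\rho_n\le\theta\bigl(p+\frac1{n+1}\bigr)$ for every distribution, and $\hat\rho_n\ge\theta/4$ under $\cD_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
On every input, the output is $\emptyset$ with probability at least $1-\theta$. This gives $(0,\theta)$-DP.

Replacing one entry changes $D(Z)$ by at most one, so it changes the probability of either branch by a factor of at most $e$. In addition, at most one point ceases to occur in $Z$ and at most one begins to occur. So at most one inclusion probability moves from $p$ to $1/2$, and at most one from $1/2$ to $p$. The likelihood ratio of the random subset is then at most $\frac1{2p}\cdot2=1/p$. This gives $\log(e/p)$-DP.

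Under $\cD_n$, all entries are distinct with probability at least $1-\binom n2/n^2\ge1/2$. The points that do not occur in $Z$ have total mass at least $1-1/n\ge1/2$. The two lower bounds follow. The upper bound for $\cA^+$ is immediate from its definition.

For $\cA^-$, let $z_{n+1}$ be a fresh point and put $D'=D(z_1,\dots,z_{n+1})$. If $z_{n+1}$ occurs in $Z$, then $D(Z)=D'-1$. At most $2D'$ of the $n+1$ positions hold a repeated value. By exchangeability and the inequality $xe^{1-x}\le1$,
\[
\E\bigl[e^{-D(Z)}\mathbf 1\{z_{n+1}\text{ occurs in }Z\}\bigr]\le\frac{\E[2D'e^{1-D'}]}{n+1}\le\frac2{n+1}.
\]
Hence $\rho_n\le\theta p+\theta/(n+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Under condition 1, every algorithm meeting the requirement has tight privacy loss. Theorem~\ref{thm:main}(a) then gives conditions 2 and 3.

Suppose instead that the limit in condition 1 equals $2\theta>0$, so that $\theta\le1/2$. By monotonicity in $\epsilon$, we can choose sample sizes $2\le n_2<n_3<\cdots$ with $\delta_{n_k}(k)\ge\theta$. At size $n_k$, run $\cA^+$ with parameters $\theta$ and $p=e^{1-k}$. At all other sizes, output $\emptyset$.

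At size $n_k$ this algorithm is $k$-DP, which meets the requirement for $\epsilon\ge k$. It is also $(0,\theta)$-DP, which meets the requirement for $\epsilon<k$. By Lemma~\ref{lem:rr}, it is universally AERM but not universally consistent, so condition 2 fails. The same construction with $\cA^-$ is universally consistent but not universally AERM, so condition 3 fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $\epsilon\ge2$, take $\cA^+$ with $p=e^{1-\epsilon}$. It is $\epsilon$-DP and has $r_m=0$. Under $\cD_n$ it satisfies $\rho_n/\hat\rho_n\ge e^{\epsilon-1}/8$. So the factor must be at least $e^{\epsilon-1}/8-1$. For $\epsilon<2$ this number is negative.

Next take $\cA^+$ with $p=0$ and $\theta=\delta$. It is $(0,\delta)$-DP, with $\hat\rho_n=r_m=0$ and $\rho_n\ge\delta/8$. This proves statement 2.

Finally, let $\cZ=\cH=\{0,1\}$ and $\ell(h,z)=\mathbf 1\{h\ne z\}$, and let $\cD$ be uniform. Every algorithm has $\rho_n=R^*=1/2$. Also
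\[
\omega_n=\frac1{2n}\,\E\Bigl|\sum_{i=1}^n\sigma_i\Bigr|\sim\frac1{\sqrt{2\pi n}},
\]
so $\omega_m\sim\sqrt2\,\omega_n$. Fix $\epsilon>0$ and run the exponential mechanism with score $-\hat R(h,Z)$ and $a=\epsilon n/2$. It is $\epsilon$-DP, and \eqref{eq:em} gives $\hat\xi_n\le(2\log2)/(\epsilon n)=o(\omega_n)$. Therefore
\[
\rho_n-\hat\rho_n\sim\omega_n,\qquad \hat\rho_n-r_m\sim(\sqrt2-1)\,\omega_n,\qquad \hat\rho_n-r_n=o(\omega_n).
\]
The first two relations force the factor to be at least $1+\sqrt2>2$, which completes statement 1. The first and third prove statement 3.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2022)]{ABLMM22}
N.~Alon, M.~Bun, R.~Livni, M.~Malliaris and S.~Moran. Private and online learnability are equivalent. \emph{Journal of the ACM}, 69(4), 2022.

\bibitem[Bassily et~al.(2016)]{BNSSSU16}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.

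\bibitem[Bassily et~al.(2019)]{BFTT19}
R.~Bassily, V.~Feldman, K.~Talwar and A.~Thakurta. Private stochastic convex optimization with optimal rates. \emph{NeurIPS}, 2019.

\bibitem[Bednorz and Lata{\l}a(2014)]{BL14}
W.~Bednorz and R.~Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Annals of Mathematics}, 180(3), 2014. arXiv:1305.4292.

\bibitem[Beimel et~al.(2019)]{BNS19}
A.~Beimel, K.~Nissim and U.~Stemmer. Characterizing the sample complexity of pure private learners. \emph{JMLR}, 20(146), 2019.

\bibitem[Bun et~al.(2015)]{BNSV15}
M.~Bun, K.~Nissim, U.~Stemmer and S.~Vadhan. Differentially private release and learning of threshold functions. \emph{FOCS}, 2015.

\bibitem[Dharangutte and Sanyal(2026)]{DS26}
P.~Dharangutte and A.~Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.

\bibitem[Dwork et~al.(2015)]{DFHPRR15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.

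\bibitem[Feldman and Steinke(2017)]{FS17}
V.~Feldman and T.~Steinke. Generalization for adaptively-chosen estimators via stable median. \emph{COLT}, 2017.

\bibitem[Gopi et~al.(2022)]{GLL22}
S.~Gopi, Y.~T.~Lee and D.~Liu. Private convex optimization via exponential mechanism. \emph{COLT}, 2022.

\bibitem[Jung et~al.(2020)]{JLNRSS20}
C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. \emph{ITCS}, 2020.

\bibitem[Liang et~al.(2015)]{LRS15}
T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.

\bibitem[Liu(2025)]{Liu25}
J.~Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

\bibitem[McSherry and Talwar(2007)]{MT07}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

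\bibitem[Nissim and Stemmer(2015)]{NS15}
K.~Nissim and U.~Stemmer. On the generalization properties of differential privacy. arXiv:1504.05800.

\bibitem[Rodr\'iguez-G\'alvez et~al.(2021)]{RBS21}
B.~Rodr\'iguez-G\'alvez, G.~Bassi and M.~Skoglund. Upper bounds on the generalization error of private algorithms for discrete data. \emph{IEEE Transactions on Information Theory}, 67(11), 2021.

\bibitem[Shalev-Shwartz et~al.(2010)]{SSSS10}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11:2635--2670, 2010.

\bibitem[Steinke and Zakynthinou(2020)]{SZ20}
T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.

\bibitem[van Handel(2025)]{vH25}
R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

\bibitem[Wang et~al.(2016)]{WLF}
Y.-X.~Wang, J.~Lei and S.~E.~Fienberg. Learning with differential privacy: Stability, learnability and the sufficiency and necessity of ERM principle. \emph{JMLR}, 17, 2016. arXiv:1502.06309.

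\end{thebibliography}
\end{document}
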